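\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm, right=2cm, top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ND}{\mathcal{N}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\prior}{\pi_{\mathrm{pr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Identification of Measurable Fiber Orientations in Composite Laminates by Electrical Impedance Tomography on One Small Patch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information that an experiment can deliver is limited by what its noise-free data determine. We study this limit for electrical impedance tomography of a composite laminate, a recurring application of Bayesian optimal experimental design. The laminate is a flat three-dimensional plate of finitely many plies with constant principal conductivities, of which the through-thickness one is known. The fiber angle in each ply is an arbitrary measurable function of the in-plane position. Currents and voltages are available only on an arbitrarily small open patch of one face. We prove that two laminates produce the same data if and only if they differ by one area-preserving bi-Lipschitz map that is common to all plies and fixes the patch. If the stack contains, at almost every point, three distinct fiber directions or two perpendicular ones, then this map is the identity, and the patch determines the shape of the plate and every fiber angle. If the directions at almost every point fit in no acute sector, then, for fixed geometry and material, convergence of the data implies $L^2$ convergence of the angles, without any a priori regularity. Spiral fiber patterns show that both conditions on the relative ply angles are sharp. For fine electrode arrays on the patch and many repetitions, the first condition makes the expected information gain about any finite-valued quantity approach its prior entropy. The second gives posterior concentration to any tolerance, for every prior whose support contains the truth.
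\end{abstract}

\section{Introduction}\label{sec:intro}
An experiment is worth optimizing only if its outcome can reveal the quantity of interest. In Bayesian optimal experimental design, what is revealed is commonly measured by the Expected Information Gain (EIG) of Lindley \cite{Lindley}. Beck, Dia, Espath and Tempone \cite{BDET} proposed multilevel estimators of the EIG for models based on partial differential equations; related estimators are found in \cite{Goda,Bartuska}. The application in \cite{BDET} is Electrical Impedance Tomography (EIT) of a composite laminate, with one unknown fiber angle in each of four plies. Such estimators evaluate a given set-up. They do not tell us whether any set-up can reveal the fibers, or how much of the surface must be accessible. These questions become pressing when the angle varies within a ply, because of steering, waviness or repairs, so that the unknown is a discontinuous function.

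The noise-free question is an anisotropic case of Calder\'on's problem \cite{Calderon}. In the plane, full boundary data determine a bounded measurable conductivity up to a change of variables \cite{ALP}. In three dimensions, local data determine real-analytic conductivities up to a change of variables \cite{LU}, and a recent preprint extends this to smooth ones \cite{OAIsmooth}. For discontinuous anisotropic media there are uniqueness results for piecewise constant conductivities with non-flat interfaces \cite{AdHG,AdHGS}, and for piecewise polynomial conductivities on partitions with many flat faces \cite{Carstea}. At bounded measurable regularity, on the other hand, the preprint \cite{OAIrough} constructs two scalar conductivities in a ball with the same full boundary data. None of these results covers a laminate with rough fiber fields. Moreover, uniqueness up to a change of variables does not locate the fibers. Stability raises a further difficulty: rapidly oscillating conductivities can have convergent data without converging strongly \cite{AC,FKR}, which is why stability theorems normally assume a priori regularity.

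In this work, we settle the identification problem for flat laminates whose fiber angles are merely measurable, with data on an arbitrarily small patch of one face. We assume finitely many plies, no dependence on depth within a ply, a known through-thickness conductivity, and an in-plane conductivity of constant determinant in each ply. The last property is automatic when only the fiber angle varies. Theorem~\ref{thm:main} shows that the only ambiguity is one area-preserving map of the plate, shared by all plies. For fiber laminates, the stacking sequence then leads to three regimes. With one direction, or two that are not perpendicular, different laminates can have identical data. With three directions inside an acute sector, the laminate is determined, but the inverse map can be discontinuous. When the directions fit in no acute sector, the inverse map is continuous at that laminate, among all measurable fiber fields with the same geometry and material (Theorems~\ref{thm:unique}--\ref{thm:sharp}). This continuity is qualitative; we claim no rate. Theorem~\ref{thm:eig} transfers the results to finitely many electrodes and noisy data.

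The proof first recovers the column of material below the patch, in the layer-by-layer manner of \cite{AdHGS}. We then place a virtual source inside a ply. The jump of the modal expansion across this source gives the spectral data of that ply alone, although the operators of different plies do not commute. For a single smooth cylinder, related reductions to spectral or wave data appear in \cite{DKLS} and, for the fractional Calder\'on problem, in \cite{FGKU,Ruland}. Those works conclude with the boundary control method, which needs some regularity of the metric \cite{AKKLT}. We use the constant determinant instead, and work with meromorphic functions on the double of the ply. This step borrows isothermal coordinates and reflection from \cite{ALP}, the recovery of a surface from its holomorphic functions from Belishev \cite{Belishev}, and the density of products of harmonic functions from \cite{Calderon}. Our counterexamples adapt the twinning construction of elasticity \cite{BJ}.

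The paper is organized as follows. Section~\ref{sec:setting} describes the experiment and lists the classical results that we use. In Section~\ref{sec:ident}, we characterize the laminates that have equal data. Section~\ref{sec:stack} treats uniqueness and stability in terms of the stacking sequence. Finally, Section~\ref{sec:eig} returns to the EIG and to the four-ply laminate of \cite{BDET}.

\section{Problem setting}\label{sec:setting}
\subsection{Configuration of the experiment}
Let $\omega\subset\R^2$ be a bounded connected Lipschitz domain, possibly with holes. The body is $D=\omega\times(0,T)$, with points $(x,z)$, where $z$ is the depth.

\begin{Assumption}[Laminate]\label{as:lam}\quad\\[3pt]
\textbf{[Layering]} There are depths $0=z_0<\dots<z_{N_p}=T$ such that the conductivity is $\sigma=\diag(S(x,z),1)$, with $S(x,z)=S_k(x)$ in the ply $\omega\times(z_{k-1},z_k)$.\\
\textbf{[Ellipticity]} Each $S_k$ is a measurable field of symmetric $2\times2$ matrices, bounded and uniformly positive definite.\\
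\textbf{[Constant determinant]} For each $k$, $\det S_k$ is almost everywhere equal to a constant.
\end{Assumption}

The known through-thickness conductivity serves as the unit. We speak of a \emph{fiber laminate} if $S_k=S(\theta_k)$ for measurable angles $\theta_k:\omega\to\R/\pi\mathbb{Z}$, where
\begin{equation}\label{eq:S}
S(\theta)=s_+\Id+s_-\begin{bmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{bmatrix},\qquad s_\pm=\frac{\sigma_1\pm\sigma_3}{2}.
\end{equation}
The constants $\sigma_1>\sigma_3>0$ are the conductivities along and across the fibers. This is the material law of \cite{BDET}, with angles that may depend on $x$.

We write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\omega)$, $H_0$ for its subspace of functions with zero mean, and $B(u,v)=\int_D\sigma\nabla u\cdot\nabla v$. For a current source $f\in H_0$ at depth $w\in[0,T]$, let $u\in H^1(D)$ be the solution with zero mean of
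\begin{equation}\label{eq:green}
B(u,v)=\ip{f}{v(\cdot,w)}\qquad\text{for all }v\in H^1(D),
\end{equation}
and set $G(z,w)f=u(\cdot,z)$. Testing with functions of $z$ alone shows that $u(\cdot,z)\in H_0$ for every $z$. The map $z\mapsto u(\cdot,z)$ is continuous into $H_0$, and the symmetry of $B$ gives the reciprocity relation
\begin{equation}\label{eq:recip}
\ip{G(z,w)f}{g}=\ip{f}{G(w,z)g},\qquad f,g\in H_0 .
\end{equation}

The \emph{patch} is a nonempty open set $\Gamma\subset\omega$, identified with $\Gamma\times\{0\}$. Functions in $L^2(\Gamma)$ are extended by zero, and $H_\Gamma=H_0\cap L^2(\Gamma)$. The noise-free data are
\[
\ND(f)=\ip{G(0,0)f}{f},\qquad f\in H_\Gamma .
\]
By polarization, they are equivalent to the voltages on $\Gamma$, up to a constant, for all currents applied on $\Gamma$. The rest of the boundary is insulated.

\subsection{Bayesian optimal experimental design}\label{sec:boed}
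For statements on stability and information gain, we fix $\omega$, the depths $z_k$, and $\sigma_1,\sigma_3$. The parameter space $\Theta$ consists of all measurable $\bm\theta=(\theta_1,\dots,\theta_{N_p})$, modulo null sets. It is complete and separable for the metric
\[
\dist(\bm\theta,\bm\theta')=\Big(\sum_{k}\int_\omega\sin^2(\theta_k-\theta'_k)\,dx\Big)^{1/2}.
\]
We write $\ND_{\bm\theta}$ for the data of $\bm\theta$.

A design $\bm\xi$ is a finite family of disjoint electrodes $E_l\subset\Gamma$, with a fixed known contact impedance $\zeta>0$. Given currents $J_l$ of zero sum, the complete electrode model \cite{SCI} defines $u\in H^1(D)$ and voltages $V_l$ of zero sum by
\begin{equation}\label{eq:cem}
B(u,v)+\frac1\zeta\sum_l\int_{E_l}(u-V_l)(v-V'_l)\,dx=\sum_lJ_lV'_l
\end{equation}
for all $v\in H^1(D)$ and all real $V'_l$. Let $\bm g(\bm\theta,\bm\xi)$ collect the voltages for a basis of current patterns. It is continuous in $\bm\theta$, by the energy estimate and dominated convergence. We observe $\bm Y=(\bm y_1,\dots,\bm y_{N_e})$, where
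\[
\bm y_i=\bm g(\bm\theta,\bm\xi)+\bm\epsilon_i,
\]
and the $\bm\epsilon_i$ are independent centered Gaussian errors with a positive definite covariance $\bm\Sigma_{\bm\epsilon}$. For a Borel prior $\prior$ on $\Theta$ and a quantity of interest $Q(\bm\theta)$, the EIG $I_Q(\bm\xi,N_e)$ is the mutual information between $Q(\bm\theta)$ and $\bm Y$. The choice $Q(\bm\theta)=\bm\theta$ is the criterion of \cite{BDET}, and it bounds every other $I_Q$ from above.

\subsection{Classical results used in the proofs}
In (C1) and (C2), $S$ is a symmetric, bounded, uniformly positive definite, measurable matrix field on $\omega$.

\medskip\noindent\textbf{(C1) Unique continuation in the plane} \cite{Ales}. A weak solution of $-\nabla\cdot(S\nabla\phi)=\lambda\phi$ in $\omega$ that vanishes on a nonempty open set vanishes identically.

\medskip\noindent\textbf{(C2) Isothermal coordinates.} Let $\det S=\kappa^2$ for a constant $\kappa>0$. There is a quasiconformal homeomorphism $\Phi$ of $\omega$ onto a bounded domain $M$, whose boundary consists of finitely many disjoint circles, such that $D\Phi\,S\,D\Phi^T=\kappa\det(D\Phi)\,\Id$ almost everywhere. This is the measurable Riemann mapping theorem \cite{AIM} followed by Koebe's circle domain theorem. Quasiconformal maps obey the chain rule and the change of variables formula, and they preserve $H^1_{\rm loc}$ \cite{AIM}. Hence $v\mapsto v\circ\Phi$ maps $H^1(M)$ onto $H^1(\omega)$, and
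\begin{equation}\label{eq:iso}
\int_\omega S\nabla(v\circ\Phi)\cdot\nabla(v'\circ\Phi)=\kappa\int_M\nabla v\cdot\nabla v'.
\end{equation}

\noindent\textbf{(C3) Compact Riemann surfaces} \cite{FK}. The meromorphic functions with poles in a given nonempty finite set separate the points outside this set, and every meromorphic function is a quotient of two of them. Every $\mathbb{C}$-algebra isomorphism between the fields of meromorphic functions of two compact Riemann surfaces is induced by a biholomorphism.

\medskip\noindent\textbf{(C4) H-convergence} \cite{MT}. Uniformly bounded and uniformly elliptic symmetric fields $S^n$ are said to H-converge to $S^*$ if the following holds for each $v\in H^1_0(\omega)$: the solutions $v^n\in H_0^1(\omega)$ of $\nabla\cdot(S^n\nabla v^n)=\nabla\cdot(S^*\nabla v)$ satisfy $v^n\rightharpoonup v$ in $H_0^1$ and $S^n\nabla v^n\rightharpoonup S^*\nabla v$ in $L^2$. Every such sequence of fields has an H-convergent subsequence. Convergence in measure implies H-convergence to the same limit. If $S^n$ also has a weak-$*$ limit $\bar S$, then $S^*\le\bar S$. The H-limits of sequences $S(\theta^n)$ are exactly the measurable symmetric fields with determinant $\sigma_1\sigma_3$ and eigenvalues in $[\sigma_3,\sigma_1]$ \cite{LC,FM}.

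\section{Identification of a laminate from one patch}\label{sec:ident}
A tilde marks the objects of a second laminate. The two outlines, thicknesses and numbers of plies are not assumed equal.

\begin{theorem}\label{thm:main}
Let two laminates satisfy Assumption~\ref{as:lam}, and let $\Gamma\subset\omega\cap\tilde\omega$ be nonempty and open. Then $\ND=\tilde\ND$ on $H_\Gamma$ if and only if $T=\tilde T$ and there is a bi-Lipschitz homeomorphism $F:\omega\to\tilde\omega$ such that $F(x)=x$ on $\Gamma$ and, almost everywhere,
\begin{equation}\label{eq:gauge}
\det DF=1,\qquad \tilde S(F(x),z)=DF(x)\,S(x,z)\,DF(x)^T .
\end{equation}
\end{theorem}

If such an $F$ exists, the change of variables $(x,z)\mapsto(F(x),z)$ preserves both sides of \eqref{eq:green} for $f\in H_\Gamma$, so the data agree. The rest of this section proves the converse. We assume $\ND=\tilde\ND$ and, without loss of generality, $T\le\tilde T$. After subdividing plies, both laminates have the same interfaces $z_0,\dots,z_{N_p}$ in $[0,T]$.

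\subsection{The column below the patch}

\begin{lemma}\label{lem:vertical}
Let $O\subset\omega$ be open, let $\mathcal J\subset\R$ be an open interval, and let $v\in H^1_{\rm loc}(O\times\mathcal J)$ solve $\nabla_x\cdot(S_k\nabla_xv)+\partial_z^2v=0$ weakly. If $v=0$ on $O\times\mathcal J'$ for a nonempty open interval $\mathcal J'\subset\mathcal J$, then $v=0$.
\end{lemma}
\begin{proof}
The coefficients do not depend on $z$. By difference quotients and Caccioppoli's inequality, every $\partial_z^nv$ is therefore again a solution in $H^1_{\rm loc}$. Take cylinders $Z'\Subset Z\Subset O\times\mathcal J$. Applying Caccioppoli's inequality on $n$ equally spaced intermediate cylinders gives
\[
\|\partial_z^nv\|_{L^2(Z')}\le(Cn)^n\|v\|_{L^2(Z)} .
\]
Thus $z\mapsto v(\cdot,z)$ is real analytic with values in $L^2(O')$ for each disk $O'\Subset O$.
\end{proof}

\begin{lemma}\label{lem:blowup}
Let $1\le k\le N_p$, put $S_0=0$, and let $x_0\in\omega$ be a Lebesgue point of $S_{k-1}$ and $S_k$. Let $f\in C_c^\infty(\R^2)$ have zero integral, and put $f_\varepsilon(x)=f((x-x_0)/\varepsilon)$. Then
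\begin{equation}\label{eq:blowup}
\lim_{\varepsilon\to0}\varepsilon^{-3}\ip{G(z_{k-1},z_{k-1})f_\varepsilon}{f_\varepsilon}=\frac1{(2\pi)^2}\int_{\R^2}\frac{|\hat f(\rho)|^2}{q_{k-1}(\rho)+q_k(\rho)}\,d\rho,
\qquad q_j(\rho)=\sqrt{\rho\cdot S_j(x_0)\rho}.
\end{equation}
\end{lemma}
\begin{proof}
Dilate $D$ by $1/\varepsilon$ about $(x_0,z_{k-1})$, and move this point to the origin. The resulting domains $D_\varepsilon$ exhaust $D_0=\R^3$ if $k>1$, and $D_0=\{z>0\}$ if $k=1$. The rescaled conductivities $\sigma_\varepsilon$ converge boundedly and in $L^1_{\rm loc}$ to $\sigma_0$, where $\sigma_0=\diag(S_k(x_0),1)$ for $z>0$ and, if $k>1$, $\sigma_0=\diag(S_{k-1}(x_0),1)$ for $z<0$. The quantity under the limit in \eqref{eq:blowup} is the maximum of
\[
\mathcal E_\varepsilon(v)=2\int_{\R^2}f\,v(\cdot,0)-\int_{D_\varepsilon}\sigma_\varepsilon\nabla v\cdot\nabla v .
\]
Let $e_0$ be the supremum of $\mathcal E_0$ over functions with gradient in $L^2(D_0)$. Since $f$ has zero integral, the trace and Poincar\'e inequalities bound the linear term by $C\|\nabla v\|_{L^2}$ on a fixed half-ball.

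Gradients of functions in $C_c^\infty(\R^3)$ are dense among the gradients in $L^2(D_0)$, and $\mathcal E_\varepsilon(v)\to\mathcal E_0(v)$ for such functions. Hence $\liminf\max\mathcal E_\varepsilon\ge e_0$. Conversely, the maximizers $v_\varepsilon$ have bounded energy. After subtracting constants, any sequence of them has a subsequence that converges weakly in $H^1$ on bounded parts of $D_0$, to some $v$. On those parts $\sigma_\varepsilon^{1/2}\nabla v_\varepsilon\rightharpoonup\sigma_0^{1/2}\nabla v$. Lower semicontinuity gives $\limsup\max\mathcal E_\varepsilon\le e_0$.

Finally, the Fourier transform in $x$ shows that the least energy of a function with trace $\varphi$ at $z=0$ is $(2\pi)^{-2}\int(q_{k-1}+q_k)|\hat\varphi|^2$. Maximizing over $\varphi$ identifies $e_0$ with the right side of \eqref{eq:blowup}.
\end{proof}

\begin{proposition}\label{prop:column}
We have $S_k=\tilde S_k$ almost everywhere on $\Gamma$ for $1\le k\le N_p$, and
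\begin{equation}\label{eq:column}
\ip{G(z,w)f}{g}=\ip{\tilde G(z,w)f}{g}\qquad\text{for all }f,g\in H_\Gamma
\end{equation}
and all $z,w\in[0,T]$.
\end{proposition}
\begin{proof}
We use induction on $k$. Put $a=z_{k-1}$ and $b=z_k$. Suppose that $S_j=\tilde S_j$ on $\Gamma$ for $j<k$, and that \eqref{eq:column} holds for $z,w\le a$. For $k=1$, this is the hypothesis $\ND=\tilde\ND$.

At almost every $x_0\in\Gamma$, Lemma~\ref{lem:blowup} applies to both laminates. It gives $\int|\hat f|^2r\,d\rho=0$ for every admissible $f$, where
\[
r=(q_{k-1}+q_k)^{-1}-(q_{k-1}+\tilde q_k)^{-1}.
\]
Polarizing with $f$ and its translates shows that the even integrable function $|\hat f|^2r$ has zero Fourier transform. For $f\ne0$, the analytic function $\hat f$ is nonzero almost everywhere. Hence $r=0$, and $S_k(x_0)=\tilde S_k(x_0)$.

Now fix $f\in H_\Gamma$ and $w\le b$, and suppose that \eqref{eq:column} holds for this $f$ and $w$ and all $z\le a$. Let $v=G(\cdot,w)f-\tilde G(\cdot,w)f$ on $\Gamma\times(0,b)$. The conductivities agree there and the sources cancel, so
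\begin{equation}\label{eq:diff}
\int_{\Gamma\times(0,b)}\sigma\nabla v\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(\Gamma\times(-\infty,b)).
\end{equation}
For $z\le a$, the function $v(\cdot,z)$ equals a constant $c(z)$ on $\Gamma$. If $a>0$, product test functions supported in $\{z<a\}$ give $c'=0$. In either case, $v-c$ vanishes for $0\le z\le a$, with one constant $c$. Extend it by zero to $z<0$. Its gradient vanishes for $z<a$, so by \eqref{eq:diff} it solves the equation with coefficient $\diag(S_k,1)$ in all of $\Gamma\times(-\infty,b)$. Lemma~\ref{lem:vertical} gives $v=c$, which is \eqref{eq:column} for all $z\le b$.

This argument applies to every $w\le a$. By \eqref{eq:recip}, we then have \eqref{eq:column} for $z\le a$ and $w\le b$. A second application gives it for $z,w\le b$.
\end{proof}

\subsection{Spectral data of a single ply}
Fix a ply $k$. Let $A_k$ be the self-adjoint operator in $L^2(\omega)$ of the form $\int_\omega S_k\nabla u\cdot\nabla v$ on $H^1(\omega)$. It has discrete spectrum, and its kernel consists of the constants. For $\mu\ge0$, let $P_\mu$ be the orthogonal projection onto $\ker(A_k-\mu^2)$.

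\begin{lemma}\label{lem:modes}
Let $(a,b)\subset(z_{k-1},z_k)$ and $u(z)=G(z,w)f$, where $f\in H_0$ and $w\notin(a,b)$. Then
\[
u(z)=\sum_{\nu\in\R\setminus\{0\}}u_\nu e^{\nu z}\quad\text{on }(a,b),\qquad u_\nu\in\operatorname{ran}P_{|\nu|}.
\]
For $g\in L^2(\omega)$, the function $\ip{u(z)}{g}$ on $(a,b)$ determines every $\ip{u_\nu}{g}$, by a formula that does not involve the laminate.
\end{lemma}
\begin{proof}
Testing \eqref{eq:green} with an eigenfunction times a function of $z$ gives $(P_\mu u)''=\mu^2P_\mu u$. Hence $P_\mu u=u_\mu e^{\mu z}+u_{-\mu}e^{-\mu z}$ for $\mu>0$, while $P_0u=0$. Solving for the coefficients in terms of the end values yields
\[
\|u_\mu\|e^{\mu b}+\|u_{-\mu}\|e^{-\mu a}\le\frac{\|P_\mu u(a)\|+\|P_\mu u(b)\|}{1-e^{-\mu(b-a)}} .
\]
The positive eigenvalues are bounded away from zero, and $|\ip{u_\nu}{g}|\le\|u_\nu\|\,\|P_{|\nu|}g\|$. By the Cauchy--Schwarz inequality, the series $\Lambda(z)=\sum_\nu\ip{u_\nu}{g}e^{\nu z}$ converges absolutely and uniformly in the strip $a\le\operatorname{Re}z\le b$. It is the unique holomorphic continuation of $\ip{u(z)}{g}$, and for any $c\in(a,b)$,
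\[
\ip{u_\nu}{g}=\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\Lambda(c+it)\,e^{-\nu(c+it)}\,dt .\qedhere
\]
\end{proof}

We repeatedly use the fact that a constant solving $-\nabla\cdot(S_k\nabla v)=\nu^2v$ on $\Gamma$, with $\nu\neq0$, is zero. Together with Lemma~\ref{lem:modes} and (C1), it gives the implication
\begin{equation}\label{eq:horizontal}
u(z)\text{ is constant on }\Gamma\text{ for each }z\in(a,b)\quad\Longrightarrow\quad u=0\text{ in }\omega\times(a,b).
\end{equation}

\begin{proposition}\label{prop:unitary}
For each $k\le N_p$, there is a surjective linear isometry $U_k:L^2(\omega)\to L^2(\tilde\omega)$ such that
\begin{equation}\label{eq:U}
U_kA_k=\tilde A_kU_k,\qquad (U_kv)|_\Gamma=v|_\Gamma\quad\text{for all }v\in L^2(\omega).
\end{equation}
Moreover,
\begin{equation}\label{eq:transfer}
U_kG(z,w)f=\tilde G(z,w)f\qquad\text{for }z\in[z_{k-1},z_k],\ w\in[0,T],\ f\in H_\Gamma .
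\end{equation}
\end{proposition}
\begin{proof}
Let $f\in H_\Gamma$, $u=G(\cdot,w)f$ and $\tilde u=\tilde G(\cdot,w)f$, and consider any interval as in Lemma~\ref{lem:modes}. By that lemma and \eqref{eq:column}, $u_\nu-\tilde u_\nu$ is constant on $\Gamma$. Since $S_k=\tilde S_k$ on $\Gamma$, the constant is zero:
\begin{equation}\label{eq:coeff}
u_\nu=\tilde u_\nu\quad\text{on }\Gamma .
\end{equation}

Place the source at a depth $w\in(z_{k-1},z_k)$. Let $u^-_\nu$ and $u^+_\nu$ be the coefficients on $(z_{k-1},w)$ and $(w,z_k)$. At $w$, the function $P_\mu u$ is continuous and its derivative jumps by $-P_\mu f$. Therefore
\[
P_\mu f=-2\mu\,e^{\mu w}\,(u^+_\mu-u^-_\mu),\qquad\mu>0 .
\]
The influence of all other plies has cancelled in this difference. By \eqref{eq:coeff}, $P_\mu f=\tilde P_\mu f$ on $\Gamma$ for $f\in H_\Gamma$. The projections are symmetric, so for any $g\in L^2(\Gamma)$ the function $P_\mu g-\tilde P_\mu g$ is constant on $\Gamma$, and hence zero there. Thus
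\begin{equation}\label{eq:spec}
\ip{P_\mu f}{g}=\ip{\tilde P_\mu f}{g}\qquad\text{for all }f,g\in L^2(\Gamma)
\end{equation}
and $\mu>0$. Summed over all $\mu\ge0$, both sides give $\ip fg$, so \eqref{eq:spec} also holds for $\mu=0$.

An eigenfunction orthogonal to $P_\mu L^2(\Gamma)$ within its eigenspace vanishes on $\Gamma$. By (C1), $P_\mu L^2(\Gamma)$ is therefore the whole eigenspace, and likewise for $\tilde P_\mu$. By \eqref{eq:spec}, the rule $P_\mu f\mapsto\tilde P_\mu f$ defines an isometry of one eigenspace onto the other. The direct sum $U_k$ of these maps intertwines $A_k$ and $\tilde A_k$ and fixes each $f\in L^2(\Gamma)$. Then $\ip{U_kv}{f}=\ip{U_kv}{U_kf}=\ip vf$ for all such $f$, which proves \eqref{eq:U}.

Finally, by \eqref{eq:coeff}, $U_ku_\nu-\tilde u_\nu$ lies in an eigenspace of $\tilde A_k$ and vanishes on $\Gamma$. It is zero by (C1). Summation over $\nu$ and continuity in $z$ give \eqref{eq:transfer}.
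\end{proof}

\subsection{From spectral data to a change of variables}
This is the only step that uses the constant determinant. We drop the index $k$. Since $S=\tilde S$ on $\Gamma$, the two determinants have the same value $\kappa^2$.

\begin{proposition}\label{prop:planar}
There is a bi-Lipschitz homeomorphism $F:\omega\to\tilde\omega$, equal to the identity on $\Gamma$, such that $\det DF=1$, $\tilde S\circ F=DF\,S\,DF^T$, and $Uv=v\circ F^{-1}$ for all $v\in L^2(\omega)$.
\end{proposition}
\begin{proof}
We extend $U$ complex-linearly. By \eqref{eq:U}, it maps the form domain $H^1(\omega)$ onto $H^1(\tilde\omega)$ and preserves the forms. Let $\Phi:\omega\to M$ and $\tilde\Phi:\tilde\omega\to\tilde M$ be as in (C2). Since $S=\tilde S$ on $\Gamma$, the map $\psi=\tilde\Phi\circ\Phi^{-1}$ is conformal on $\Phi(\Gamma)$.

Let $X$ be the Schottky double of $M$. This is a compact Riemann surface with an antiholomorphic involution $\tau$, whose fixed set is $\partial M$, and $X\setminus\partial M$ is the disjoint union of $M$ and $\tau M$. Define $\tilde X$ and $\tilde\tau$ in the same way. Choose $p\in\Phi(\Gamma)$ and set $\tilde p=\psi(p)$. Let $\mathcal A$ be the algebra of meromorphic functions on $X$ with poles only at $p$ and $\tau p$. Choose $\chi\in C_c^\infty(\Phi(\Gamma))$ equal to one near $p$, and for $h\in\mathcal A$ put
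\[
h^\sharp=h+h\circ\tau,\qquad v_h=(1-\chi)\,h^\sharp\big|_M .
\]

\emph{Step 1: transfer of harmonic functions.} The function $h^\sharp$ is harmonic away from $p$ and $\tau p$. It is invariant under $\tau$, so its normal derivative vanishes on $\partial M$. Let $K=\Phi^{-1}(\operatorname{supp}\chi)\subset\Gamma$. By Green's formula and \eqref{eq:iso},
\[
\int_\omega S\nabla(v_h\circ\Phi)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in H^1(\omega)\text{ that vanish on }K .
\]
Since $U$ preserves the forms and the values on $\Gamma$, the function $U(v_h\circ\Phi)$ has the same property on $\tilde\omega$, with $\tilde S$ in place of $S$. Hence the $\tilde\tau$-invariant extension of $U(v_h\circ\Phi)\circ\tilde\Phi^{-1}$ to $\tilde X$ is harmonic outside $\tilde\Phi(K)\cup\tilde\tau\tilde\Phi(K)$. On $\tilde\Phi(\Gamma)$ it equals $v_h\circ\psi^{-1}$. Add to it $(\chi h^\sharp)\circ\psi^{-1}$, extended by zero, and the reflection of this term. We obtain a $\tilde\tau$-invariant function $W_h$, harmonic on $\tilde X\setminus\{\tilde p,\tilde\tau\tilde p\}$, with
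\begin{equation}\label{eq:W}
W_h=h^\sharp\circ\psi^{-1}\quad\text{on }\tilde\Phi(\Gamma)\setminus\{\tilde p\}.
\end{equation}

\emph{Step 2: the conformal structures agree.} The $(1,0)$-part $\partial W_h$ of $dW_h$ is holomorphic away from $\tilde p$ and $\tilde\tau\tilde p$. By \eqref{eq:W}, it equals $d(h\circ\psi^{-1})$ on $\tilde\Phi(\Gamma)$ and $d(h\circ\tau\circ\psi^{-1}\circ\tilde\tau)$ on the reflected set. It is therefore a meromorphic differential on $\tilde X$. For nonconstant $h$, the quotient
\[
\frac{\partial W_{h^2}}{2\,\partial W_h}
\]
is a meromorphic function on $\tilde X$ that extends $h\circ\psi^{-1}$. By (C3), $h\circ\psi^{-1}$ then has a unique meromorphic extension to $\tilde X$ for every meromorphic function $h$ on $X$. The roles of the two laminates can be exchanged, so this extension is an isomorphism of the function fields. By (C3), it is induced by a biholomorphism $\Psi:X\to\tilde X$. Since meromorphic functions separate points, $\Psi=\psi$ on $\Phi(\Gamma)$.

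By \eqref{eq:W} and analytic continuation, $W_h\circ\Psi=h^\sharp$ outside a finite set. Hence $h^\sharp$ is invariant under the antiholomorphic involution $\tau'=\Psi^{-1}\circ\tilde\tau\circ\Psi$. Applying $\partial$ to $h^\sharp\circ\tau'=h^\sharp$ gives $d(h\circ\tau\circ\tau')=dh$. The same identity for $h^2$ gives $h\circ\tau\circ\tau'=h$. This holds for all $h\in\mathcal A$, so $\tau'=\tau$. Thus $\Psi$ maps $\partial M$ onto $\partial\tilde M$, and it maps $M$ onto $\tilde M$ because $\Psi(p)=\tilde p$. We replace $\tilde\Phi$ by $\Psi^{-1}\circ\tilde\Phi$. Then $\tilde M=M$, $\tilde\Phi=\Phi$ on $\Gamma$, and
\begin{equation}\label{eq:Uv}
U(v_h\circ\Phi)=v_h\circ\tilde\Phi\qquad\text{for all }h\in\mathcal A .
\end{equation}

\emph{Step 3: the area measures agree.} Let $\lambda=\Phi_\#dx-\tilde\Phi_\#dx$ be the difference of the images of Lebesgue measure. It is a finite signed measure on $M$, and its restriction to $\Phi(\Gamma)$ is zero. Outside $\Phi(\Gamma)$ we have $v_h=h^\sharp$. Since $U$ preserves integrals of products, \eqref{eq:Uv} gives
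\[
\int h_1^\sharp\,h_2^\sharp\,d\lambda=0\qquad\text{for all }h_1,h_2\in\mathcal A .
\]
The pair $(h_1h_2,1)$ gives $\int(h_1h_2)^\sharp\,d\lambda=0$. Subtracting, we find
\[
0=\int\big[h_1\,(h_2\circ\tau)+(h_1\circ\tau)\,h_2\big]\,d\lambda=\int_{X_0}h_1\,(h_2\circ\tau)\,d(\lambda+\tau_\#\lambda),
\]
where $X_0=X\setminus(\Phi(\Gamma)\cup\tau\Phi(\Gamma))$ is compact. The functions $h_2\circ\tau$ are exactly the complex conjugates of the elements of $\mathcal A$. The products $h_1\,(h_2\circ\tau)$ therefore span an algebra that is closed under conjugation, contains the constants, and separates the points of $X_0$. The Stone--Weierstrass theorem gives $\lambda+\tau_\#\lambda=0$. Since $M$ and $\tau M$ are disjoint, $\lambda=0$.

\emph{Step 4: the map.} The quasiconformal map $F=\tilde\Phi^{-1}\circ\Phi$ is the identity on $\Gamma$. By Step 3 it preserves area, so $\det DF=1$. The chain rule and (C2) give $\tilde S\circ F=DF\,S\,DF^T$. Hence $DF$ and its inverse are bounded, and $F$ is bi-Lipschitz because both domains are Lipschitz. The operator $v\mapsto v\circ F^{-1}$ has the two properties in \eqref{eq:U}. For an eigenfunction $\phi$ of $A$, the difference $U\phi-\phi\circ F^{-1}$ thus lies in an eigenspace of $\tilde A$ and vanishes on $\Gamma$. It is zero by (C1), and the eigenfunctions span a dense subspace.
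\end{proof}

\subsection{Coupling of the plies}
\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:planar} gives a map $F_k$ for each ply. For $k<N_p$, \eqref{eq:transfer} shows that $U_k$ and $U_{k+1}$ agree on the functions
\[
G(z_k,w)f,\qquad w\in[0,T],\quad f\in H_\Gamma .
\]
These functions span a dense subspace of $H_0$. Indeed, let $g\in H_0$ be orthogonal to all of them. By \eqref{eq:recip}, $G(w,z_k)g$ is constant on $\Gamma$ for every $w$. By \eqref{eq:horizontal}, it vanishes in every ply, and then \eqref{eq:green} gives $g=0$. Since also $U_k1=U_{k+1}1=1$, we have $U_k=U_{k+1}$. Applying these operators to the coordinate functions gives $F_k=F_{k+1}$. Thus one map $F$ satisfies \eqref{eq:gauge} for $z<T$.

Suppose that $T<\tilde T$. Take $0\ne f\in H_\Gamma$, and put $u=G(\cdot,0)f$ and $\tilde u=\tilde G(\cdot,0)f$. By \eqref{eq:transfer}, $\tilde u(F(x),z)=u(x,z)$ for $z\le T$. The energy of $\tilde u$ in $\tilde\omega\times(0,T)$ is therefore $\ND(f)=\tilde\ND(f)$, which is its total energy. Hence $\tilde u$ is constant for $z>T$, and the constant is zero because $\tilde u(\cdot,z)$ has zero mean. A solution that vanishes below an interface also solves, across that interface, the equation of the ply above it. Lemma~\ref{lem:vertical}, applied ply by ply, gives $\tilde u=0$. This contradicts $f\ne0$.
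\end{proof}

\section{Choice of the stacking sequence}\label{sec:stack}
The map in Theorem~\ref{thm:main} acts on all plies at once. Between two fiber laminates, it must preserve the principal conductivities in each ply, and plies with different directions impose different constraints on it.

\subsection{Uniqueness of the fiber orientation}
\begin{Assumption}[Enough directions]\label{as:three}
For almost every $x\in\omega$, the angles $\theta_1(x),\dots,\theta_{N_p}(x)$ include three distinct directions or two perpendicular directions.
\end{Assumption}

\begin{theorem}\label{thm:unique}
Let a fiber laminate satisfy Assumption~\ref{as:three}. Let a second fiber laminate, of any outline, thickness, number of plies and in-plane principal conductivities, have the same data on a nonempty open set $\Gamma\subset\omega\cap\tilde\omega$. Then $\tilde\omega=\omega$, $\tilde T=T$, and $\tilde S=S$ almost everywhere. In particular, the fiber angles agree almost everywhere.
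\end{theorem}
\begin{proof}
Let $F$ be the map of Theorem~\ref{thm:main}, and put $C=DF^TDF$. The traces of $S$ and $\tilde S$ are constant, and they agree on $\Gamma$. Taking the trace in \eqref{eq:gauge} gives
\[
\tr\big((C-\Id)\,S(\theta_k)\big)=0\qquad\text{almost everywhere, for every }k .
\]
The origin is an affine combination of any three distinct points of the unit circle, and of any two antipodal points. By \eqref{eq:S} and Assumption~\ref{as:three}, $s_+\Id$ is thus an affine combination of the matrices $S(\theta_k(x))$. Hence $\tr C=2$. Since $\det C=1$, we obtain $C=\Id$, and $DF$ is a rotation almost everywhere. The Lipschitz map $F$ then satisfies the Cauchy--Riemann equations and is holomorphic. It is the identity on $\Gamma$, and therefore on $\omega$.
\end{proof}

\subsection{Stability without a priori regularity}
From now on, the geometry and the material are fixed as in Section~\ref{sec:boed}.

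\begin{Assumption}[Spread directions]\label{as:spread}
For almost every $x\in\omega$, the angles $\theta_1(x),\dots,\theta_{N_p}(x)$ are not contained in an arc of $\R/\pi\mathbb{Z}$ of length less than $\pi/2$.
\end{Assumption}

Equivalently, the origin lies in the convex hull of the points $e^{2i\theta_k(x)}$. This implies Assumption~\ref{as:three}. It holds for cross-ply stacks, and for the stack $(0,\pi/3,2\pi/3)$ with arbitrary measurable deviations of at most $\pi/12$ in each ply.

\begin{lemma}\label{lem:H}
Suppose that $S(\theta^n_k)$ H-converges to $S_k^*$ for each $k$. Then the plies $S^*_k$ form a laminate satisfying Assumption~\ref{as:lam}, and its data $\ND^*$ satisfy $\ND_{\bm\theta^n}(f)\to\ND^*(f)$ for every $f\in H_\Gamma$.
\end{lemma}
\begin{proof}
By (C4), $\det S_k^*=\sigma_1\sigma_3$. Let $\sigma^n$ be the conductivity of $\bm\theta^n$, and let $u^n$ solve \eqref{eq:green} with $w=0$. Along a subsequence, $u^n\rightharpoonup u$ in $H^1(D)$ and $\sigma^n\nabla u^n\rightharpoonup\bm\jmath$ in $L^2(D)$. The vertical component of $\bm\jmath$ is $\partial_zu$.

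In ply $k$, take $v$ and $v^n$ as in (C4), regarded as functions independent of $z$. Within the ply, $\sigma^n\nabla u^n$ has zero divergence, and the divergence of $\sigma^n\nabla v^n$ does not depend on $n$. The div--curl lemma \cite{MT}, applied to both sides of $\sigma^n\nabla u^n\cdot\nabla v^n=\nabla u^n\cdot\sigma^n\nabla v^n$, gives $\bm\jmath\cdot\nabla v=\nabla_xu\cdot S_k^*\nabla_xv$. Locally, $v$ can be any linear function of $x$, so $\bm\jmath=\diag(S_k^*,1)\nabla u$. Hence $u$ solves \eqref{eq:green} for the limit laminate. This solution is unique, so the whole sequence converges weakly, and so do its traces.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $\bm\theta\in\Theta$ satisfy Assumption~\ref{as:spread}, and let $(\bm\theta^n)$ be any sequence in $\Theta$. If $\ND_{\bm\theta^n}(f)\to\ND_{\bm\theta}(f)$ for every $f\in H_\Gamma$, then $\dist(\bm\theta^n,\bm\theta)\to0$.
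\end{theorem}
\begin{proof}
Any subsequence has a further subsequence along which, for every $k$, $S(\theta_k^n)$ has an H-limit $S_k^*$ and a weak-$*$ limit $\bar S_k$. By (C4),
\[
S_k^*\le\bar S_k,\qquad\tr S^*_k\le\tr\bar S_k=2s_+ .
\]
By Lemma~\ref{lem:H}, the limit laminate satisfies Assumption~\ref{as:lam} and has the data of $\bm\theta$. Theorem~\ref{thm:main} gives a map $F$ with $S_k^*\circ F=DF\,S(\theta_k)\,DF^T$. For $C=DF^TDF$, it follows that
\[
\tr\big(C\,S(\theta_k)\big)\le2s_+\qquad\text{almost everywhere, for every }k .
\]
By Assumption~\ref{as:spread}, $s_+\Id$ is a convex combination of the matrices $S(\theta_k(x))$, so $\tr C\le2$. A positive definite $2\times2$ matrix with determinant one and trace at most two is the identity. As in the proof of Theorem~\ref{thm:unique}, $F$ is the identity, and $S_k^*=S(\theta_k)$.

Now $\bar S_k-S(\theta_k)$ is positive semidefinite with zero trace, so $\bar S_k=S(\theta_k)$. The Frobenius norm of $S(\theta)$ does not depend on $\theta$. The weak convergence $S(\theta_k^n)\rightharpoonup S(\theta_k)$ is therefore strong in $L^2$. Since $|S(\theta)-S(\theta')|^2=8s_-^2\sin^2(\theta-\theta')$, the claim follows.
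\end{proof}

This proof is the reason for stating Theorem~\ref{thm:main} for constant determinants rather than constant eigenvalues: the larger class is closed under homogenization.

\subsection{Sharpness of the conditions}
Given constant angles $\bm\alpha=(\alpha_1,\dots,\alpha_{N_p})$, a \emph{steered version} of $\bm\alpha$ is a field $\theta_k=\alpha_k+\vartheta(x)$, with one measurable $\vartheta$ for all plies. Steering does not affect Assumptions~\ref{as:three} and~\ref{as:spread}.

\begin{theorem}\label{thm:sharp}
Suppose that $\omega\setminus\overline\Gamma$ is nonempty.
\begin{enumerate}
\item[(i)] Every steered version of $\bm\alpha$ is determined in $\Theta$ by its data if and only if $\bm\alpha$ satisfies Assumption~\ref{as:three}.
\item[(ii)] The conclusion of Theorem~\ref{thm:stable} holds at every steered version of $\bm\alpha$ if and only if $\bm\alpha$ satisfies Assumption~\ref{as:spread}.
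\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency is given by Theorems~\ref{thm:unique} and~\ref{thm:stable}. For necessity, take polar coordinates $(r,\varphi)$ such that the disk $\{r\le r_0\}$ lies in $\omega\setminus\overline\Gamma$. For $\gamma\in\R$, define
\[
F(r,\varphi)=\big(r,\ \varphi+\gamma\log(r/r_0)\big)
\]
in the disk, and let $F$ be the identity elsewhere. In the polar frames at $x$ and $F(x)$, the derivative in the disk is the shear $L=\left[\begin{smallmatrix}1&0\\\gamma&1\end{smallmatrix}\right]$. Thus $F$ is bi-Lipschitz and preserves area.

We may add a common constant to all the $\alpha_k$, and we take $\theta_k=\alpha_k+\varphi$. The fibers are logarithmic spirals, and the conductivity of ply $k$ in the polar frame is $S(\alpha_k)$. Write $S(\alpha)=\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$, so that $a=s_++s_-\cos2\alpha>0$ and $b=s_-\sin2\alpha$. Then
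\begin{equation}\label{eq:shear}
L\,S(\alpha)\,L^T=\begin{bmatrix}a&b+\gamma a\\ b+\gamma a&c+\gamma(2b+\gamma a)\end{bmatrix}.
\end{equation}
By Theorem~\ref{thm:main}, the laminate transformed by $F$ has the data of $\bm\theta$.

(i) If Assumption~\ref{as:three} fails, there are at most two directions, at an angle $\delta\in[0,\pi/2)$ to each other. Choose $\beta\in(0,\pi/2)$ with $s_+\sin\beta=s_-\cos\delta$, and put $\gamma=2\tan\beta$. Shift the directions to $\alpha=-\pi/4-\beta/2\pm\delta/2$. For both signs,
\[
2b+\gamma a=\frac{2}{\cos\beta}\big(s_-\sin(2\alpha+\beta)+s_+\sin\beta\big)=0 .
\]
Hence \eqref{eq:shear} equals $S(-\alpha)$, which differs from $S(\alpha)$ because $b=-\gamma a/2\ne0$. The transformed laminate is thus another element of $\Theta$. Inside the disk, each spiral is replaced by its mirror image.

(ii) If Assumption~\ref{as:spread} fails, shift all the $\alpha_k$ into $(0,\pi/2)$. Then $b>0$ in every ply, and a small $\gamma<0$ gives $\gamma(2b+\gamma a)<0$ in every ply. The transformed plies $S_k^*$ have determinant $\sigma_1\sigma_3$ and trace at most $\sigma_1+\sigma_3$, with strict inequality in the disk. By (C4), they are H-limits of sequences $S(\theta_k^n)$. Lemma~\ref{lem:H} gives $\ND_{\bm\theta^n}(f)\to\ND_{\bm\theta}(f)$ for all $f\in H_\Gamma$. However, $\bm\theta^n$ does not converge to $\bm\theta$, since otherwise $S^*_k=S(\theta_k)$.
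\end{proof}

\begin{Remark}[Experiments with zero information gain]
The change of variables in part (i) also preserves \eqref{eq:cem}. For a prior that gives probability $1/2$ to each of the two laminates, the EIG is zero for every design on $\Gamma$, every noise covariance, and every $N_e$.
\end{Remark}

\section{Information gain with finitely many electrodes}\label{sec:eig}
\subsection{Electrode arrays on the patch}
Take the closed squares of the grid $2^{-m}\mathbb{Z}^2$ that lie in $\Gamma$, and shrink each about its center by the factor $1-2^{-m}$. For large $m$, these squares form a design $\bm\xi_m$. Approximation of continuum data by electrode data is well studied; see, e.g., \cite{Harrach}. We need a version that is uniform over $\Theta$.

\begin{lemma}\label{lem:cem}
For each $f\in H_\Gamma$, there are affine functions $\ell_{m,f}$, independent of $\bm\theta$, such that
\[
\sup_{\bm\theta\in\Theta}\big|\ell_{m,f}(\bm g(\bm\theta,\bm\xi_m))-\ND_{\bm\theta}(f)\big|\to0\qquad\text{as }m\to\infty .
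\]
\end{lemma}
\begin{proof}
Let $E^m$ be the union of the electrodes. Let $\Pi_m$ be the orthogonal projection of $L^2(\Gamma)$ onto the functions that are constant on each electrode and zero elsewhere. Put $Z_mv=1_{E^m}v-\Pi_mv$. Then $\Pi_mv\to v$ and $Z_mv\to0$ for every $v\in L^2(\Gamma)$, as one checks first on $C_c(\Gamma)$. Define $K_{\bm\theta}j=(G(0,0)j)|_\Gamma$ for $j\in H_\Gamma$. By uniform ellipticity and compactness of the trace, the set $\{K_{\bm\theta}j:\|j\|\le1,\ \bm\theta\in\Theta\}$ is precompact in $L^2(\Gamma)$. Hence $\varepsilon_m=\sup_{\bm\theta}\|Z_mK_{\bm\theta}\|\to0$.

Let $f_m=\Pi_mf-c_m1_{E^m}$, where $c_m$ makes the integral zero, so that $f_m\to f$. Apply the currents $J_l=\int_{E_l}f_m$ in \eqref{eq:cem}, and put $j=(V_l-u)/\zeta$ on $E_l$ and $j=0$ elsewhere. Equation \eqref{eq:cem} says that $\Pi_mj=f_m$, and that $u=K_{\bm\theta}j$ on $\Gamma$ up to a constant. Consequently,
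\[
j-f_m=Z_mj=-\zeta^{-1}Z_mK_{\bm\theta}j,\qquad \sum_lJ_lV_l-\zeta\|f_m\|^2=\ip{K_{\bm\theta}j}{f_m}.
\]
The first identity gives $\|j-f_m\|\le\zeta^{-1}\varepsilon_m\|j\|$, so $j\to f$ uniformly in $\bm\theta$. The left side of the second identity is the required affine function of $\bm g$.
\end{proof}

\begin{theorem}\label{thm:eig}
Fix the geometry and the material, and let $\prior$ be any Borel probability measure on $\Theta$.
\begin{enumerate}
\item[(i)] Suppose that $\prior$-almost every $\bm\theta$ satisfies Assumption~\ref{as:three}. For every Borel function $Q$ on $\Theta$ with finitely many values and prior entropy $H(Q)$,
\[
\lim_{m\to\infty}\ \lim_{N_e\to\infty}I_Q(\bm\xi_m,N_e)=H(Q).
\]
\item[(ii)] Suppose that the true field $\bm\theta_t$ satisfies Assumption~\ref{as:spread} and lies in the support of $\prior$. For every $\TOL>0$, there is an $m_0$, independent of the prior, with the following property. For each design $\bm\xi_m$ with $m\ge m_0$, the posterior probability of $\{\dist(\bm\theta,\bm\theta_t)>\TOL\}$ almost surely tends to zero exponentially fast in $N_e$.
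\end{enumerate}
\end{theorem}
\begin{proof}
Let $(f_i)$ be dense in $H_\Gamma$. Define maps from $\Theta$ to $\R^{\mathbb N}$ by
\[
\bm n(\bm\theta)=\big(\ND_{\bm\theta}(f_i)\big)_i,\qquad \bm n_m(\bm\theta)=\big(\ell_{m,f_i}(\bm g(\bm\theta,\bm\xi_m))\big)_i .
\]
By Lemma~\ref{lem:cem}, $\bm n_m\to\bm n$ uniformly in each coordinate, so $\bm n$ is continuous. The quadratic forms $\ND_{\bm\theta}$ are uniformly bounded. Equality or convergence at all the $f_i$ therefore implies the same at every $f\in H_\Gamma$.

(i) The quantity $I_Q(\bm\xi_m,N_e)$ is at most $H(Q)$, and it increases to the mutual information between $Q$ and the infinite sequence of observations. This sequence determines $\bm g(\bm\theta,\bm\xi_m)$ by the law of large numbers, and hence it determines $\bm n_m(\bm\theta)$. Mutual information is lower semicontinuous under convergence in distribution. The lower limit as $m\to\infty$ is thus at least the mutual information between $Q(\bm\theta)$ and $\bm n(\bm\theta)$. By Theorem~\ref{thm:unique}, $\bm n$ is injective on a Borel set of full prior measure. Its inverse there is Borel, by the Lusin--Souslin theorem. So $Q$ is almost surely a Borel function of $\bm n$, and this mutual information equals $H(Q)$.

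(ii) There are $r\in\mathbb N$ and $\eta>0$ such that
\[
\dist(\bm\theta,\bm\theta_t)>\TOL\quad\Longrightarrow\quad\max_{i\le r}|\ND_{\bm\theta}(f_i)-\ND_{\bm\theta_t}(f_i)|\ge3\eta .
\]
Otherwise, taking $r=n$ and $\eta=1/n$ would produce a sequence that contradicts Theorem~\ref{thm:stable}. Choose $m_0$ so that the errors in Lemma~\ref{lem:cem} for $f_1,\dots,f_r$ are at most $\eta$ when $m\ge m_0$. Fix such an $m$, omit $\bm\xi_m$ from the notation, and use the norm $\|\cdot\|=\|\cdot\|_{\bm\Sigma_{\bm\epsilon}^{-1}}$. Since the $\ell_{m,f_i}$ are affine, there is $b>0$ such that $\dist(\bm\theta,\bm\theta_t)>\TOL$ implies $\|\bm g(\bm\theta)-\bm g(\bm\theta_t)\|\ge4b$.

The likelihood is proportional to $\exp(-N_e\|\bar{\bm y}-\bm g(\bm\theta)\|^2/2)$, where $\bar{\bm y}$ is the sample mean. Almost surely, $\|\bar{\bm y}-\bm g(\bm\theta_t)\|\le b$ for all large $N_e$. The open set $O=\{\|\bm g(\bm\theta)-\bm g(\bm\theta_t)\|<b\}$ has positive prior probability. The posterior probability in question is then at most
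\[
\frac{\exp(-9b^2N_e/2)}{\prior(O)\exp(-2b^2N_e)}=\frac{\exp(-5b^2N_e/2)}{\prior(O)} .\qedhere
\]
\end{proof}

\subsection{The four-ply laminate}
The prior in \cite{BDET} places the four angles within $0.05$ of $\pi/3$, $\pi/4$, $\pi/5$ and $\pi/6$. The computations there use a two-dimensional cross section. Consider the corresponding three-dimensional plate, and let each angle be any measurable function with values in its interval. The intervals are disjoint, because $\pi/5-\pi/6>0.1$. Theorems~\ref{thm:unique} and~\ref{thm:eig}(i) therefore apply, and no electrode is needed on the second face or outside one small patch.

These four directions lie in an acute sector, so Theorem~\ref{thm:stable} does not apply, and by Theorem~\ref{thm:sharp}(ii) some steered version of the nominal stack is unstable. Add one ply with angle within $0.05$ of $3\pi/4$. The largest gap between consecutive directions is then at most $5\pi/12+0.1<\pi/2$. Assumption~\ref{as:spread} now holds for every such field, and Theorems~\ref{thm:stable} and~\ref{thm:eig}(ii) apply.

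\section{Conclusion}
For flat laminates with finitely many plies, a known through-thickness conductivity, and a constant in-plane determinant in each ply, EIT on any open patch of one face determines a bounded measurable conductivity up to one area-preserving map of the plate. For fiber laminates, three distinct directions, or two perpendicular ones, remove this ambiguity. Directions that fit in no acute sector also make the inverse map continuous, for fixed geometry and material, with no regularity imposed on the fibers. Both conditions are sharp as conditions on the relative ply angles. Thus the stacking sequence governs what can ultimately be learned, and the placement of the electrodes governs the cost of learning it. Our results do not bound the numbers of electrodes and repetitions needed for a given tolerance, and that quantitative question remains open.

\end{document}
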